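# Reward Reversal under Finite Lookahead and the Uniqueness of Steepest Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free alignment of flow and diffusion models often builds its guidance from the rewards of $k$ lookahead samples. The standard constructions are biased estimators of Doob's $h$-transform. The recently proposed Steepest Guidance gives up the transform and obtains a guarantee of improvement instead. We show that, within a broad class of rules, this is the only way to obtain that guarantee. Our results hold for every pretrained model with a non-atomic data distribution.

First, the plug-in and REINFORCE estimators can reverse the reward. Over rewards in $[0,1]$ with unguided mean at least $m$, their worst-case guided mean tends to $0$ as the inverse temperature $\lambda$ grows, for all $k\ge2$ below the sharp threshold $\log k\sim\lambda(1-m)$. Second, we classify all monotone, shift-invariant lookahead rules with bounded slope. Each one either ascends a convex functional of the conditional reward law or can lose an arbitrarily large amount of reward. The only such rules that never lower the expected reward are Steepest Guidance and its versions with a state-dependent step size.

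## 1 Introduction

The KL-regularized optimal guidance for a reward $r$ is Doob's drift $\sigma_t^2\nabla_y\log\mathbb E[e^{\lambda r(Y_1)}\mid Y_t=y]$. Training-free methods estimate it from $k$ conditional samples of $Y_1$, and the logarithm makes these estimates biased. Takakura et al. (2026) proposed *Steepest Guidance*, with drift $\lambda\sigma_t^2\nabla_y\mathbb E[r(Y_1)\mid Y_t=y]$. It has an unbiased estimator, and they proved that it never lowers the expected reward.

Their work leaves the comparison between the two approaches open. A biased drift may still be a good one. The plug-in estimator, for example, is Steepest Guidance at $k=1$ and Doob's guidance at $k=\infty$. Both improve the reward, so one would expect the same for every $k$ in between. More generally, one would expect improvement from any rule that gives better lookaheads more weight.

Both expectations are false. We prove the following for any fixed pretrained model with a non-atomic data distribution.

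- **A sharp reversal threshold (Theorem 2).** Both Doob estimators can turn a model with mean reward close to the maximum into one with mean reward close to the minimum. For rewards in $[0,1]$ with mean at least $m$, reversal is possible until $k\approx e^{\lambda(1-m)}$. At that budget, rejection sampling already returns an exact sample of the tilted distribution.
- **A classification of lookahead rules (Theorem 3).** A rule is either steepest ascent for a convex functional, which then gives its exact worst-case performance, or its worst-case loss is unbounded.
- **Uniqueness of Steepest Guidance (Theorem 4).** A rule improves every reward at every strength if and only if the weight of each lookahead is affine in that lookahead's own reward.

The main tool is Proposition 1. It shows that any finite tree of binary choices can be embedded in any such model through the reward alone, and it computes the guided output explicitly.

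### 1.1 Related Work

**Finite-sample Guidance.** The improvement guarantee for the steepest direction is due to Takakura et al. (2026), who credit Jiao et al. (2025) with related results for linear functionals. Potaptchik et al. (2026) and Zhu et al. (2026) prove consistency of Doob estimators as $k\to\infty$. The closest analysis at finite $k$ is by Dandapanthula and Boffi (2026). For Gaussian and Gaussian-mixture data, they show that plug-in guidance over-concentrates within modes and can fail to select between them. Guo et al. (2026) study how finite sampling attenuates the guidance in a two-mode mixture. These results concern the distance from the tilted law. We ask whether guidance is better than no guidance, and we answer for a whole class of rules.

**Nonlinear Advantages.** Exponential, rank-based and standardized weights carry implicit risk preferences (de Vries et al., 2026), and in bandits with noisy rewards such updates can select an arm with lower mean (Yu, 2026). Here the reward is a deterministic function of the output, and guidance acts until the output is determined. Risk preference alone then need not cause a loss: exact Doob guidance is risk-seeking and improves every reward.

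**Sources of the Techniques.** The exit probability (5) is the classical fixation formula for a one-dimensional diffusion (Kimura, 1962). Our trees are analogous to agendas that exploit intransitive votes (McKelvey, 1976). The link between quasi-convexity and immunity to manipulation appears in Green (1987). Appendix D builds a potential from a reachability relation in the manner of Lieb and Yngvason (1999), and its passage from quasi-convexity to convexity is related to Debreu and Koopmans (1982).

## 2 Preliminaries

### 2.1 Flow and Diffusion-based Models

Fix a non-atomic data distribution $\pi_1$ on $\mathbb R^d$ with finite second moment, and a cutoff $t_0\in(0,1)$. The base process is
$$
dY_t=\mathbf b_t(Y_t)\,dt+\sigma_t\,dW_t,\qquad Y_{t_0}\sim\pi_{t_0},\qquad t\in[t_0,1],
$$
with $Y_1\sim\pi_1$. As in Takakura et al. (2026), it is one of the following:

- the memoryless flow, with $\sigma_t^2=2(1-t)/t$ and $Y_t\mid Y_1\sim\mathcal N(tY_1,(1-t)^2I_d)$;
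- the reverse diffusion, with $\sigma_t^2=1/t$ and $Y_t\mid Y_1\sim\mathcal N(\sqrt t\,Y_1,(1-t)I_d)$.

Write $\mathbb P$ for its law and $(\mathcal F_t)$ for its filtration. We use two standard properties.

**(P1)** For $t<1$, the posterior $\pi_1(\cdot\mid Y_t=y)$ has a positive density with respect to $\pi_1$, smooth in $y$.

**(P2)** For bounded measurable $f$, let $V_t(y)=\mathbb E[f(Y_1)\mid Y_t=y]$. Then $V_t(Y_t)$ is a continuous martingale ending at $f(Y_1)$, with differential $\sigma_t\nabla V_t(Y_t)\cdot dW_t$.

A *reward* is a bounded measurable function $r:\mathbb R^d\to\mathbb R$. We call it *smooth* if it is $C^\infty$ with bounded derivatives.

### 2.2 Lookahead Rules

Draw $z_1,\dots,z_k$ independently from $\pi_1(\cdot\mid Y_t=y)$ and put $r_i=r(z_i)$. A *rule* is a continuous function $\psi:\mathbb R^k\to\mathbb R$ that is symmetric in its last $k-1$ arguments. At strength $\gamma>0$, it defines
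$$
\hat g_t(y)=\frac{\gamma\sigma_t^2}{k}\sum_{i=1}^k\psi(r_i;r_{-i})\,\nabla_y\log\pi_1(z_i\mid Y_t=y).\tag{1}
$$
Lookaheads are redrawn at every step, so their fluctuations average out as the step size vanishes. Following Dandapanthula and Boffi (2026), we therefore study the mean guidance $g_t=\mathbb E\hat g_t$. We add it to $\mathbf b_t$ and denote the resulting output law by $\pi_1^g$.

**Assumption 1.** The slope $\kappa:=\partial_1\psi$ exists and is continuous, bounded and non-negative, with $\kappa(0,\dots,0)>0$. It is unchanged when the same constant is added to all its arguments.

Thus better samples receive more weight, and the origin of the reward scale is irrelevant. The following rules satisfy the assumption for $k\ge2$. Here $\mathsf s=e^{\lambda x_1}/\sum_ie^{\lambda x_i}$, while $\bar x$ and $v$ are the empirical mean and variance of $x_1,\dots,x_k$, and $c>0$.

| Rule | $\psi$ | $\kappa$ |
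|---|---|---|
| Steepest | $\lambda x_1$ | $\lambda$ |
| REINFORCE | $k\mathsf s$ | $k\lambda\mathsf s(1-\mathsf s)$ |
| Plug-in | $k\log\big(\frac1k\sum_ie^{\lambda x_i}\big)$ | $k\lambda\mathsf s$ |
| Standardized | $(x_1-\bar x)/\sqrt{v+c}$ | $\dfrac{(k-1)(v+c)-(x_1-\bar x)^2}{k(v+c)^{3/2}}$ |

The REINFORCE row is the self-normalized estimator of Zhu et al. (2026), in the untruncated form used by Takakura et al. (2026). The plug-in estimator is usually computed by backpropagation. Its mean, $\sigma_t^2\nabla_y\mathbb E\log(\frac1k\sum_ie^{\lambda r_i})$, is the mean of (1) with the listed $\psi$ and $\gamma=1$. The last row is the group-standardized advantage of Shao et al. (2024).

For a compactly supported law $p$ on $\mathbb R$, define
$$
w_p(x):=\int\psi(x;\cdot)\,dp^{\otimes(k-1)},\qquad \kappa_p:=w_p',\qquad \theta(p):=\int\kappa_p\,dp,
$$
and write $\langle f,\nu\rangle=\int f\,d\nu$. We have $\theta(p)>0$, because $k$ samples from $p$ lie arbitrarily close together with positive probability. If $p$ is supported on $n$ points, then
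$$
\theta(p)\ge\kappa(0)\,n^{-k}.\tag{2}
$$

### 2.3 The Guided Law

Let $I$ be a compact interval containing the range of $r$. Identify a law in $\mathcal P(I)$ with its survival function in $L^2(I)$. Then $\mathcal P(I)$ is compact and convex, its topology is that of weak convergence, and
$$
\langle w_p,q-q'\rangle=(\kappa_p,q-q')_{L^2(I)}.
$$

Let $p_t$ be the conditional law of $r(Y_1)$ given $\mathcal F_t$. The posterior score has mean zero, so
$$
g_t(Y_t)=\gamma\sigma_t^2\int_I\kappa_{p_t}(u)\,\nabla_y\mathbb P(r(Y_1)>u\mid Y_t=y)\big|_{y=Y_t}\,du.
$$
By (P2) and Girsanov's theorem, the guided path law $\mathbb Q$ is given by
$$
\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(\gamma N_1-\frac{\gamma^2}2[N]_1\Big),\qquad N_t:=\int_{t_0}^t(\kappa_{p_s},dp_s)_{L^2(I)}.\tag{3}
$$
Lemma 6 shows that this is a probability density.

## 3 Guidance along Trees

For finitely supported laws $a,b$, write $[a,b]_\alpha=(1-\alpha)a+\alpha b$, and define
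$$
\Phi_{a,b}(\alpha):=\int_0^\alpha\langle w_{[a,b]_\beta},b-a\rangle\,d\beta,\tag{4}
$$
$$
H_{a,b}(\alpha):=\frac{\int_0^\alpha e^{-2\gamma\Phi_{a,b}(\beta)}d\beta}{\int_0^1e^{-2\gamma\Phi_{a,b}(\beta)}d\beta}.\tag{5}
$$
The function $\Phi_{a,b}$ is a polynomial of degree at most $k$.

A *tree* is a finite rooted binary tree with a law at each node. Leaves carry point masses. An internal node whose children carry $a$ and $b$ carries $[a,b]_\alpha$, for a specified $\alpha\in(0,1)$. The *guided walk* starts at the root and moves from each such node to the $b$-child with probability $H_{a,b}(\alpha)$, and otherwise to the $a$-child. It outputs the value at the leaf it reaches.

**Proposition 1.** *Fix a rule satisfying Assumption 1, a strength $\gamma$, a tree with leaf values in $I$, and $\varepsilon>0$. There is a smooth reward with values in $I$ such that, in 1-Wasserstein distance,*

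1. *its law under $\pi_1$ is within $\varepsilon$ of the root law;*
2. *its law under $\pi_1^g$ is within $\varepsilon$ of the output law of the guided walk.*

The proof is in Appendix B. It places successive choices at finer and finer spatial scales, so that the diffusion resolves them one at a time.

**Example.** Take REINFORCE with $k=2$ and $\gamma=1$. As $\lambda\to\infty$, the derivative $\Phi'_{a,b}$ tends to the constant $\mathbb E\,\mathrm{sign}(X_b-X_a)$, where $X_a\sim a$ and $X_b\sim b$ are independent. Consider the tree
$$
\big[\delta_{1-2\varepsilon},\,[\delta_{1-\varepsilon},\,[\delta_0,\delta_1]_{1-\alpha}]_\alpha\big]_\alpha .
$$
Without guidance, the reward $0$ has probability $\alpha^3$. With guidance and small $\alpha$, its probability is asymptotically
$$
\Big(\frac2{1-e^{-2}}\Big)^2\frac2{e^2-1}\,\alpha^3>1.6\,\alpha^3 .
$$
For $\varepsilon\ll\alpha^3$, guidance therefore lowers the mean. The next section shows that deeper trees can remove essentially all of the reward.

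## 4 A Sharp Reversal Threshold for Doob Estimators

Consider either Doob estimator at its natural strength $\gamma=1$. For $m\in(0,1)$, define the worst-case guided reward
$$
\mathsf W_{\lambda,k}(m):=\inf\big\{\mathbb E_{\pi_1^g}[r]\;:\;r\text{ smooth},\ 0\le r\le1,\ \mathbb E_{\pi_1}[r]\ge m\big\}.
$$
For Steepest Guidance and for exact Doob guidance, the corresponding infimum equals $m$.

**Theorem 2.** *Let $\lambda\to\infty$ and $k=k(\lambda)\ge2$, with $\lambda^{-1}\log k\to\tau\in[0,\infty]$. For both the plug-in and the REINFORCE estimator,*
$$
\mathsf W_{\lambda,k}(m)\longrightarrow
\begin{cases}0,&\tau<1-m,\\ m,&\tau>1-m.\end{cases}
$$
*In the second case, the total variation distance to the exactly Doob-guided law tends to zero, uniformly over the rewards in the infimum.*

The proof is in Appendix C. As a special case, fix any $k\ge2$ and $\varepsilon>0$. For every large $\lambda$, some smooth reward in $[0,1]$ has mean at least $1-\varepsilon$ without guidance and at most $\varepsilon$ with guidance.

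The threshold has a simple meaning. Accepting an unguided sample with probability $e^{\lambda(r-1)}$ produces the exact tilted law. By Jensen's inequality, this takes at most $e^{\lambda(1-m)}$ draws on average. So the estimators become safe in the worst case only when one guidance step uses as many samples as exact rejection sampling.

The two estimators fail for different reasons. The plug-in estimator pays for a lottery that contains a rare high reward, and then discards that reward at the next choice. The REINFORCE estimator follows a long chain of laws, each of which wins a comparison by rank while putting more mass on the worst outcome.

## 5 Classification of Lookahead Rules

**Definition (Convex Potential).** A *convex potential* for a rule is a function $U$ on compactly supported laws that is continuous on each $\mathcal P(I)$ and satisfies $U(\delta_x)=x$ and
$$
U(q)\ge U(p)+\frac{\langle w_p,q-p\rangle}{\theta(p)}\qquad\text{for all }p,q.\tag{6}
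$$

Such a $U$ is convex. Applying (6) in both directions to nearby points of a segment gives
$$
U(b)=U(a)+\int_0^1\frac{\langle w_{[a,b]_\beta},b-a\rangle}{\theta([a,b]_\beta)}\,d\beta.\tag{7}
$$
Hence $U$ is unique, and $w_p/\theta(p)$ is its functional derivative. A rule with a convex potential thus performs steepest ascent on $U(p_t)$, with step size $\gamma\theta(p_t)$.

**Theorem 3.** *Under Assumption 1, exactly one of the following holds.*

**(a)** *The rule has a convex potential $U$. In this case, every reward with unguided law $p$ satisfies*
$$
\mathbb E_{\pi_1^g}[r]\ge U(p)\qquad\text{for every }\gamma>0.
$$
*The bound is sharp. For every finitely supported $p$, every $\varepsilon>0$ and all large $\gamma$, some smooth reward has unguided law within $\varepsilon$ of $p$ in 1-Wasserstein distance and guided mean at most $U(p)+\varepsilon$.*

**(b)** *For all $D,\varepsilon>0$ and all large $\gamma$, some smooth reward satisfies*
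$$
\mathbb E_{\pi_1}|r-D|\le\varepsilon,\qquad\mathbb E_{\pi_1^g}|r|\le\varepsilon.
$$

The proof is in Appendix D. Which alternative holds depends only on $\psi$, and not on the pretrained model.

### 5.1 Uniqueness of Steepest Guidance

Convexity and $U(\delta_x)=x$ force $U(p)$ to be at most the mean of $p$. Guaranteed improvement forces the opposite inequality. This leads to the uniqueness theorem.

**Theorem 4.** *Under Assumption 1, the following are equivalent.*

1. *For an unbounded set of strengths $\gamma$, every smooth reward satisfies $\mathbb E_{\pi_1^g}[r]\ge\mathbb E_{\pi_1}[r]$.*
2. *The same inequality holds for every $\gamma>0$ and every reward.*
3. *The rule has the form $\psi(x_1;x_{-1})=c_1(x_{-1})\,x_1+c_0(x_{-1})$.*

*In this case, the guidance is Steepest Guidance with a positive state-dependent step size:*
$$
g_t(y)=\gamma\,\theta(p_t)\,\sigma_t^2\,\nabla_y\mathbb E[r(Y_1)\mid Y_t=y].
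$$

**Corollary 5.** *Under Assumption 1, every bounded rule satisfies Theorem 3(b). This includes the REINFORCE and standardized rules. The plug-in rule satisfies (b) for all $k\ge2$ and $\lambda>0$. The soft-minimum rule $\psi=-k\log(\frac1k\sum_ie^{-\lambda x_i})$ satisfies (a).*

Both are proved in Appendix E. They give a concrete design rule. Standardizing a reward by the mean and variance of the *other* lookaheads preserves the improvement guarantee. Including the reward itself in the variance allows unbounded loss. Since expected rewards are special cases of the reward functionals of Takakura et al. (2026), condition 3 is also necessary for a rule to improve all such functionals.

**Remark (Role of the Assumptions).** Without finite lookahead, bounded slope or shift invariance, there are other rules that improve every reward for all $\gamma\ge\frac12$.

- *Infinite lookahead.* Let $h_t=\mathbb E[e^{\lambda r(Y_1)}\mid\mathcal F_t]$. Under Doob guidance scaled by any factor of at least $\frac12$, the process $\log h_t$ is a submartingale. Hence $\lambda\mathbb E_{\pi_1^g}[r]\ge\mathbb E\log h_{t_0}\ge\lambda\mathbb E_{\pi_1}[r]$.
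- *Unbounded slope.* The rule $\psi=e^{\lambda(x_1-x_2)}$ gives Doob guidance scaled by $\gamma h_t\,\mathbb E[e^{-\lambda r(Y_1)}\mid\mathcal F_t]\ge\gamma$, so the same argument applies.
- *No shift invariance.* For $\psi(x)=x+\log(1+e^x)$, Itô's formula shows that $\psi^{-1}(\mathbb E[\psi(r(Y_1))\mid\mathcal F_t])$ is a submartingale under guidance. Jensen's inequality then gives improvement.

## 6 Conclusion

Among lookahead rules satisfying Assumption 1, the steepest direction is necessary as well as sufficient for guaranteed improvement at all strengths. The two standard Doob estimators can remove essentially all of the reward unless they use exponentially many lookaheads.

These are worst-case statements about continuous-time dynamics with exact posterior samples. The reversing rewards depend on the guidance parameters and vary on widely separated scales. We give no quantitative bound on their derivatives and do not claim that reversal is typical. Methods that carry particles or weights between steps, such as sequential Monte Carlo, lie outside the class (1).

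## A Auxiliary Lemmas

Fix $I$, the rule and $\gamma$, and put $\bar\kappa=\sup\kappa$. Norms are in $L^2(I)$, and $[M]$ is the scalar quadratic variation of an $L^2(I)$-valued martingale $M$.

**Lemma 6 (Stability).** *Fix $C<\infty$. Consider pairs $(M,q)$, where $M$ is a continuous $L^2(I)$-valued martingale with $\|M_t\|\le C$ and $q$ is a progressively measurable $\mathcal P(I)$-valued process. Put*
$$
N=\int(\kappa_{q_t},dM_t),\qquad Z(M,q)=\exp\big(\gamma N_1-\tfrac{\gamma^2}2[N]_1\big).
$$

1. *The variables $Z(M,q)$ have mean one and form a uniformly integrable family.*
2. *If $\|M_1^n-\tilde M_1^n\|\to0$ and $\sup_t\|q_t^n-\tilde q_t^n\|\to0$ in probability, then $Z(M^n,q^n)-Z(\tilde M^n,\tilde q^n)\to0$ in $L^1(\mathbb P)$.*

*Proof.* For every stopping time $T$,
$$
\mathbb E\big[[N]_1-[N]_T\mid\mathcal F_T\big]\le4\bar\kappa^2|I|C^2.
$$
Thus the BMO norms of the martingales $\gamma N$ are uniformly bounded. The stochastic exponential of a continuous BMO martingale is a uniformly integrable martingale. It is bounded in $L^s$ for some $s>1$, and $s$ and the bound depend only on an upper bound for the BMO norm (Kazamaki, 1994, Theorems 2.3 and 3.1). This proves part 1.

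For part 2, we have
$$
[N^n-\tilde N^n]_1\le2\bar\kappa^2|I|\,[M^n-\tilde M^n]_1+2\sup_t\|\kappa_{q_t^n}-\kappa_{\tilde q_t^n}\|^2\,[\tilde M^n]_1 .
$$
The first term tends to zero in $L^1$. The second tends to zero in probability, since $p\mapsto\kappa_p$ is uniformly continuous on $\mathcal P(I)$ and $\mathbb E[\tilde M^n]_1\le C^2$. Hence $N_1^n-\tilde N_1^n$ and $[N^n]_1-[\tilde N^n]_1$ tend to zero in probability. Uniform integrability gives convergence in $L^1$. ∎

A *randomized reward* is a measurable map $\rho:\mathbb R^d\to\mathcal P(I)$. We define its guided law by (3), with $p_t=\mathbb E[\rho(Y_1)\mid\mathcal F_t]$. An ordinary reward corresponds to $\rho=\delta_r$.

**Lemma 7 (Splitting a Cell).** *Let $\rho$ have guided law $\mathbb Q$, and suppose that $\rho=[a,b]_\alpha$ on a Borel set $C$, with $\alpha\in(0,1)$. There are sets $B_n\subset C$ with $\pi_1(B_n)=\alpha\pi_1(C)$ for which the following holds. Let $\rho_n$ equal $b$ on $B_n$, $a$ on $C\setminus B_n$, and $\rho$ elsewhere. Then its guided law $\mathbb Q_n$ satisfies*
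$$
\mathbb Q_n(Y_1\in B_n)\to H_{a,b}(\alpha)\,\mathbb Q(Y_1\in C),
$$
*and $\mathbb Q_n(Y_1\in A)\to\mathbb Q(Y_1\in A)$ for every fixed Borel set $A$.*

*Proof.* On each of $C$ and $C^c$ that has positive measure, the normalized restriction of $\pi_1$ is isomorphic to Lebesgue measure on $[0,1]$. Pull back the sets $\{u:nu\bmod1<\alpha\}$ to obtain sets $D_n\subset\mathbb R^d$. They satisfy $\pi_1(D_n\cap C)=\alpha\pi_1(C)$, and $1_{D_n}\to\alpha$ weak-* in $L^\infty(\pi_1)$. Put $B_n=D_n\cap C$, so that
$$
\rho_n=\rho+1_C(1_{D_n}-\alpha)(b-a).
$$

Let $\alpha_t^n=\mathbb P(Y_1\in D_n\mid\mathcal F_t)$. By (P1), $\alpha_t^n\to\alpha$ for each fixed $t<1$. Choose $t_n\uparrow1$ slowly enough that $\alpha^n_{t_n}\to\alpha$ in probability. Put
$$
E_n=\{\mathbb P(Y_1\in C\mid\mathcal F_{t_n})>\tfrac12\}.
$$
By (P2), $1_{E_n}\to1_C(Y_1)$ and $p_{t_n}\to\rho(Y_1)$.

Define a comparison pair by
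$$
\tilde M_t^n=p_{t\wedge t_n}+1_{E_n}(\alpha_t^n-\alpha^n_{t\wedge t_n})(b-a),\qquad
\tilde q_t^n=\begin{cases}[a,b]_{\alpha_t^n}&\text{on }E_n,\ t>t_n,\\ p_{t\wedge t_n}&\text{otherwise.}\end{cases}
$$
Then, in probability, $\tilde M_1^n-\rho_n(Y_1)\to0$ and
$$
\sup_t\|\tilde M_t^n-\tilde q_t^n\|=1_{E_n}\big\|p_{t_n}-[a,b]_{\alpha^n_{t_n}}\big\|\to0.
$$
Let $p_t^n=\mathbb E[\rho_n(Y_1)\mid\mathcal F_t]$. Doob's maximal inequality gives $\sup_t\|p_t^n-\tilde M_t^n\|\to0$ in probability. By Lemma 6, $\mathbb Q_n$ is within $o(1)$ in total variation of the law $\tilde{\mathbb Q}_n$ with density $Z(\tilde M^n,\tilde q^n)$.

The law $\tilde{\mathbb Q}_n$ agrees with $\mathbb Q$ on $\mathcal F_{t_n}$. On $E_n$, after time $t_n$, it gives $\alpha^n$ the drift $\gamma\Phi'_{a,b}(\alpha^n)\,d[\alpha^n]$. Since $H_{a,b}''+2\gamma\Phi_{a,b}'H_{a,b}'=0$, the process $H_{a,b}(\alpha_t^n)$ is a bounded martingale there. Its terminal value is $1_{D_n}(Y_1)$. Therefore
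$$
\tilde{\mathbb Q}_n\big(E_n\cap\{Y_1\in D_n\}\big)=\mathbb E_{\mathbb Q}\big[1_{E_n}H_{a,b}(\alpha^n_{t_n})\big]\to H_{a,b}(\alpha)\,\mathbb Q(Y_1\in C).
$$
The densities are uniformly integrable, so we may replace $E_n$ by $\{Y_1\in C\}$ on the left. This proves the first limit. For the second, approximate $\{Y_1\in A\}$ in the same way by events in $\mathcal F_{t_n}$. ∎

## B Proof of Proposition 1

Start with the constant randomized reward equal to the root law, and associate the cell $\mathbb R^d$ with the root. Visit the internal nodes, parents before children. At each node, split its cell by Lemma 7.

This gives the two children their prescribed $\pi_1$-masses. Up to an arbitrarily small error, it divides the guided mass of the cell as the guided walk does, and it leaves the guided masses of the other cells unchanged. After finitely many splits, every cell carries a point mass. We obtain a finite-valued reward $r$ whose unguided law is the root law and whose guided law is arbitrarily close to the output law of the walk.

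Finally, take smooth $I$-valued rewards $r_j\to r$ in $\pi_1$-probability. By Doob's maximal inequality and Lemma 6, their guided densities converge in $L^1$. Hence both their unguided and their guided reward laws converge to those of $r$. ∎

## C Proof of Theorem 2

Throughout, $\gamma=1$ and $o(1)$ refers to $\lambda\to\infty$. In Sections C.1 and C.2, assume $\tau<1-m$ and put
$$
\eta=(1-m-\tau)/4.
$$
By Proposition 1, it suffices to construct trees with values in $[0,1]$, root mean strictly above $m$, and arbitrarily small mean output.

### C.1 The Plug-in Estimator below the Threshold

For independent $X_1,\dots,X_k\sim p$, let
$$
\ell=\frac1\lambda\log\Big(\frac1k\sum_ie^{\lambda X_i}\Big),\qquad\Lambda(p)=\mathbb E\ell.
$$
Then $\Phi_{a,b}(\beta)=\lambda\Lambda([a,b]_\beta)-\lambda\Lambda(a)$, so
$$
1-H_{a,b}(\alpha)=\frac{\int_\alpha^1e^{-2\lambda\Lambda([a,b]_\beta)}d\beta}{\int_0^1e^{-2\lambda\Lambda([a,b]_\beta)}d\beta}.\tag{8}
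$$
The functional $\Lambda$ is concave. This follows from $\log v=\int_0^\infty(e^{-u}-e^{-uv})\,du/u$ and the convexity of $p\mapsto\big(\int\exp(-ue^{\lambda x}/k)\,p(dx)\big)^k$.

Fix $z_0\in(0,m)$ and set
$$
\nu=z_0/8,\qquad\omega=\eta\nu/64,\qquad\Delta=\eta\nu\omega/8.
$$

**A lower bound on $\Lambda$.** Suppose that $z\le m+\eta$, $p\{z\}\ge1-2\omega$ and $p\{1\}\ge\mu/k$, where $\mu\in[0,1]$. We claim that
$$
\Lambda(p)\ge z+\eta\mu/2-16\omega^2-o(1).\tag{9}
$$
Let $E_1$ be the event that some sample equals $1$. It has probability at least $1-e^{-\mu}\ge\mu/2$. On $E_1$, we have $\ell\ge1-\lambda^{-1}\log k\ge z+\eta$ for large $\lambda$.

Let $E_2$ be the event that at least half of the samples equal $z$. On $E_2$, we have $\ell\ge z-\lambda^{-1}\log2$. If $E_2$ fails, at least a quarter of all pairs consist of two samples different from $z$. Markov's inequality therefore gives $\mathbb P(E_2^c)\le16\omega^2$. Since $\ell\ge0$ always,
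$$
\ell\ge z-\lambda^{-1}\log2+\eta1_{E_1}-1_{E_2^c},
$$
and (9) follows.

Say that a law $b$ has *level* $z$ if it is supported on $[0,z]\cup\{1\}$, with $b\{z\}\ge1-\omega$ and $b\{1\}\le1/k$. Given a tree whose root $b$ has level $z\in[z_0,m+\eta]$, we add two nodes above it.

**First node.** Let $a=[\delta_0,\delta_1]_{\nu/k}$ and $q=[a,b]_{1-\omega}$. For $\beta\ge1-\omega$, inequality (9) gives $\Lambda([a,b]_\beta)\ge z-16\omega^2-o(1)$.

For $\beta\le e^{-\lambda z}$, some sample equals $1$ with probability at most $\nu+\beta$. Replacing those samples by $0$ and applying Jensen's inequality gives
$$
\Lambda([a,b]_\beta)\le\nu+\beta+\lambda^{-1}\log(1+\beta e^{\lambda z})=\nu+o(1).
$$
By (8), the walk fails to move from $q$ to $b$ with probability at most
$$
\exp\{-\lambda(z-2\nu-32\omega^2-o(1))\}\to0.
$$
Also, (9) with $\mu=\omega\nu$ gives $\Lambda(q)\ge z+2\Delta-o(1)$.

**Second node.** Let $z'=z+\Delta$ and $b'=[\delta_{z'},q]_\omega$. This law has level $z'$. For $\beta\ge\omega$, concavity gives
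$$
\Lambda([\delta_{z'},q]_\beta)\ge z'+\omega\Delta-o(1).
$$
For $\beta\le1/\lambda$, some sample exceeds $z'$ with probability at most $1/\lambda$, so $\Lambda([\delta_{z'},q]_\beta)\le z'+1/\lambda$. By (8), the walk fails to move from $b'$ to $q$ with probability at most
$$
e^2\lambda\,e^{-2\lambda(\omega\Delta-o(1))}\to0.
$$

**Iteration.** Start from the leaf $\delta_{z_0}$ and repeat until the level exceeds $m+\eta$. The number of repetitions does not depend on $\lambda$. The root mean is at least $(1-\omega)(m+\eta)>m$, and the walk outputs $z_0$ with probability tending to one. Since $z_0$ can be arbitrarily small, $\mathsf W_{\lambda,k}(m)\to0$.

### C.2 The REINFORCE Estimator below the Threshold

Passing to subsequences, we may assume that $k$ is constant or that $k\to\infty$.

Draw $k$ samples from $[a,b]_\alpha$, and label each by the component from which it was drawn. Select one with probability proportional to $e^{\lambda X_i}$. Let $P(\alpha)$ be the probability that its label is $b$. Then
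$$
P(\alpha)=\alpha\langle w_{[a,b]_\alpha},b\rangle,\qquad1-P(\alpha)=(1-\alpha)\langle w_{[a,b]_\alpha},a\rangle,
$$
and so
$$
\Phi'_{a,b}(\alpha)=\frac{P(\alpha)-\alpha}{\alpha(1-\alpha)}.\tag{10}
$$

We use the following comparison. Suppose that $\varrho$ is positive and integrable on $(\alpha_1,1)$ and that $\Phi'_{a,b}\ge-\frac12(\log\varrho)'$ there. Then $e^{-2\Phi_{a,b}}/\varrho$ is non-increasing on that interval, which implies
$$
1-H_{a,b}(\alpha)\le\frac{\int_\alpha^1\varrho}{\int_{\alpha_1}^1\varrho}\qquad(\alpha>\alpha_1).\tag{11}
$$

**The tree.** Fix $0<\mu_-<\mu_0<\mu_+<k$ with $\mu_-<1$, independently of $\lambda$. Put
$$
c=\inf_{j\ge2}\mathbb P\big(\mathrm{Bin}(j,\mu_-/(2j))\ge2\big).
$$
This is positive, since every term is positive and so is the Poisson limit. Take a step $\Delta\le\min(\mu_-/2,\,c/4)$ with $\mu_++\Delta<k$, and a depth $n$. Both are specified below.

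Index nodes by words in the letters $\mathtt a<\mathtt b$. A word has *intensity*
$$
\mu=\mu_0+\Delta(\#\mathtt a-\#\mathtt b).
$$
A word is terminal when its intensity first leaves $(\mu_-,\mu_+)$ or its length reaches $n$. Give the terminal words distinct values in $[1-\eta,1]$, increasing in lexicographic order.

A terminal word with value $x$ and intensity $\mu$ is a node with two leaves and law $[\delta_0,\delta_x]_{\mu/k}$. Every other word carries the equal mixture of its two children. By induction, a word of intensity $\mu$ puts mass $\mu/k$ on nonzero values.

At a non-terminal word, the child $b$ thus has less nonzero mass than the child $a$. However, every nonzero value of $b$ exceeds every value of $a$.

**Each step favours $b$.** Fix a non-terminal word of intensity $\mu$. Independently of its label, give each sample one of three types:

- with probability $(\mu-\Delta)/k$, it is *sure*, and it is nonzero under either label;
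- with probability $2\Delta/k$, it is *marginal*, and it is nonzero only under the label $a$;
- otherwise, it is zero under either label.

Let $j$ and $l$ count the sure and marginal samples. Consider first the ideal selection of a largest sample, with ties broken uniformly, and condition on the types.

If $j\ge1$, the label $b$ is selected exactly when some sure sample has it. This has probability
$$
1-(1-\alpha)^j\ge\alpha+\alpha(1-\alpha)1_{\{j\ge2\}}.
$$
If $j=0$, then with probability $\alpha^l$ all marginal samples have the label $b$, and all rewards are zero. So $b$ is selected with probability at least
$$
\alpha^{l+1}\ge\alpha-l\alpha(1-\alpha).
$$
Since $\mathbb P(j\ge2)\ge c$ and $\mathbb El=2\Delta\le c/2$, ideal selection chooses $b$ with probability at least $\alpha+\frac c2\alpha(1-\alpha)$.

Let $\xi>0$ be the smallest gap between the values of terminal words. The softmax selects a non-maximal sample with probability at most
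$$
\zeta:=(\mu_++\Delta)e^{-\lambda\xi}+ke^{-\lambda(1-\eta)}\to0.
$$
By (10),
$$
\Phi'_{a,b}(\alpha)\ge\frac c2-\frac\zeta{\alpha(1-\alpha)}.
$$
Apply (11) with $\alpha_1=0$ and $\varrho(\alpha)=e^{-c\alpha}(\alpha/(1-\alpha))^{2\zeta}$. This gives
$$
1-H_{a,b}(\tfrac12)\le\frac1{1+e^{c/2}}+o(1).
$$

**The output.** For large $\lambda$, the intensity along the guided walk is dominated by a random walk with steps $\pm\Delta$ and a downward bias that depends only on $c$. Choose $\Delta$ so small that this random walk ever reaches $\mu_+$ with probability at most $\mu_-$. Then choose $n$ so large that it reaches $\mu_-$ within $n$ steps with probability at least $1-\mu_-$. The guided walk thus arrives at a terminal word of intensity $\mu\le\mu_-$ with probability at least $1-2\mu_-$.

At that word, $0\le\Phi'\le k$, because $w_p$ is increasing with values in $[0,k]$. The walk therefore takes the nonzero leaf with probability at most
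$$
\frac{\mu/k}{\int_0^1e^{-2k\alpha}d\alpha}\le3\mu_-.
$$
In total, the output is $0$ with probability at least $1-5\mu_-$.

**The root mean.** If $k$ is constant, take $\mu_0=k(1-\eta)$ and $\mu_+=k(1-\eta/2)$. The root mean is at least $(1-\eta)^2>m$. Since $\mu_-$ is arbitrary, this case is complete.

If $k\to\infty$, take $\mu_0=J$ and $\mu_+=J+1$ for a constant $J>2/\eta$. Let $b$ be the root of the resulting tree, and add the new root $[\delta_{m+\eta},b]_\eta$. Its mean is at least $(1-\eta)(m+\eta)>m$.

At the new root, consider $\alpha\ge2/J$. With probability at least $1-e^{-2}$, some sample is at least $1-\eta$. On that event, the softmax selects a sample from $\delta_{m+\eta}$ with probability at most $ke^{\lambda(m+2\eta-1)}\to0$. Hence $P(\alpha)\ge3/4$ for large $\lambda$, and
$$
\Phi'(\alpha)\ge\frac3{4\alpha}-\frac1{4(1-\alpha)}\qquad(2/J\le\alpha<1).
$$
Apply (11) with $\varrho(\alpha)=\alpha^{-3/2}(1-\alpha)^{-1/2}$, for which $\int_u^1\varrho=2\sqrt{(1-u)/u}$. The walk fails to enter $b$ with probability $O((\eta J)^{-1/2})$. Taking $J$ large and $\mu_-$ small proves $\mathsf W_{\lambda,k}(m)\to0$.

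### C.3 Both Estimators above the Threshold

The constant reward $m$ shows that $\mathsf W_{\lambda,k}(m)\le m$. Now fix $\eta\in(0,m/2)$ with $\tau>1-m+3\eta$. All estimates below are uniform over rewards in $[0,1]$ with mean at least $m$.

Let $h_t=\mathbb E[e^{\lambda r(Y_1)}\mid\mathcal F_t]$. The exactly Doob-guided law $\mathbb Q^*$ has density $h_1/h_{t_0}$. It has the form (3), with
$$
N^*=\int(\kappa_t^*,dp_t),\qquad\kappa_t^*(u)=\lambda e^{\lambda u}/h_t.
$$
Let $T$ be the first time at which $h_t\le e^{\lambda(m-2\eta)}$, with $T=\infty$ if there is none.

**Stopping is unlikely under $\mathbb Q^*$.** We have $\pi_1(r\ge m-\eta)\ge\eta$. By (P1),
$$
c(y):=\inf\{\pi_1(A\mid Y_{t_0}=y):\pi_1(A)\ge\eta\}>0,
$$
and $h_{t_0}\ge c(Y_{t_0})e^{\lambda(m-\eta)}$. Since $1/h_t$ is a $\mathbb Q^*$-martingale, the maximal inequality gives
$$
\mathbb Q^*(T\le1)\le\mathbb E\min\{1,e^{-\lambda\eta}/c(Y_{t_0})\}\to0.
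$$

**The estimators are accurate before $T$.** For $t<T$ and large $\lambda$, we have $\zeta:=e^\lambda/(kh_t)\le e^{-\lambda\eta}$. Fix $u\in[0,1]$ and put
$$
\hat h=\frac1k\Big(e^{\lambda u}+\sum_{i=2}^ke^{\lambda X_i}\Big),\qquad X_i\sim p_t\text{ independent}.
$$
A variance calculation and the multiplicative Chernoff bound give
$$
\mathbb E(\hat h/h_t-1)^2\le\zeta+\zeta^2,\qquad\mathbb P(\hat h\le h_t/4)\le e^{-1/(16\zeta)}.
$$
For the plug-in rule, the ratio $\kappa_{p_t}(u)/\kappa_t^*(u)$ equals $\mathbb E[h_t/\hat h]$. For REINFORCE it equals $\mathbb E[(1-\mathsf s)h_t/\hat h]$, where $\mathsf s\le\zeta h_t/\hat h$. Since $h_t/\hat h\le e^\lambda$ always, in both cases
$$
\Big|\frac{\kappa_{p_t}(u)}{\kappa_t^*(u)}-1\Big|\le4\sqrt{2\zeta}+16\zeta+e^{\lambda-1/(16\zeta)}\le Ce^{-\lambda\eta/2}.
$$

**Comparison of the path laws.** Put $G_t^u=e^{\lambda u}\,\mathbb P(r(Y_1)>u\mid\mathcal F_t)\le h_t$. Girsanov's theorem and the Cauchy–Schwarz inequality in $u$ give
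$$
\mathrm{KL}(\mathbb Q^*\mid\mathbb Q)\big|_{\mathcal F_{T\wedge1}}
=\tfrac12\mathbb E_{\mathbb Q^*}[N-N^*]_{T\wedge1}
\le C^2\lambda^2e^{-\lambda\eta}\int_0^1\mathbb E_{\mathbb Q^*}\int_{t_0}^1\frac{d[G^u]_t}{h_t^2}\,du.
$$
By the product rule,
$$
\frac{d[G^u]}{h^2}\le2\,d[G^u/h]+2\,\frac{d[h]}{h^2}.
$$
The process $G^u/h$ is a $\mathbb Q^*$-martingale in $[0,1]$, so its expected quadratic variation is at most $1$. Moreover,
$$
\mathbb E_{\mathbb Q^*}\int_{t_0}^1\frac{d[h]_t}{h_t^2}=2\,\mathbb E_{\mathbb Q^*}\log\frac{h_1}{h_{t_0}}\le2\lambda.
$$
The divergence is therefore $O(\lambda^3e^{-\lambda\eta})$.

By Pinsker's inequality, $\mathbb Q(T\le1)\to0$ and $\|\mathbb Q-\mathbb Q^*\|_{\mathrm{TV}}\to0$. On $\{T>1\}$ we have $r(Y_1)>m-2\eta$. Letting $\eta\downarrow0$ completes the proof. ∎

## D Proof of Theorem 3

We first prove the guarantee in (a). We then define the lowest reward that trees can reach from a given law, and show that it is either identically $-\infty$ or a convex potential.

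**Step 1: the guarantee.** Suppose that $U$ is a convex potential. Sum (6) along the process $p_t$ over a partition of $[t_0,1]$, and let the mesh tend to zero. The Riemann sums converge in probability, so
$$
r(Y_1)-U(p_{t_0})\ge A_1,\qquad A_t:=\int_{t_0}^t\frac{dN_s}{\theta(p_s)}.
$$
Under $\mathbb Q$, the process $A$ has drift $\gamma\theta(p_t)\,d[A]_t$. Let $\theta_0=\min_{\mathcal P(I)}\theta>0$. By Itô's formula, $e^{-2\gamma\theta_0A_t}$ is a positive local supermartingale. Hence
$$
\mathbb E_{\mathbb Q}\exp\{-2\gamma\theta_0(r(Y_1)-U(p_{t_0}))\}\le1.
$$
Since $\mathbb Q=\mathbb P$ on $\mathcal F_{t_0}$, Jensen's inequality gives $\mathbb E_{\pi_1^g}[r]\ge\mathbb E\,U(p_{t_0})$. This is at least $U(p)$, by (6) and $\mathbb Ep_{t_0}=p$.

Inequality (6) at $\delta_D$ also gives
$$
U(p)\ge D-\frac{\bar\kappa}{\kappa(0)}\,\mathbb E_{\pi_1}|r-D|.
$$
So a rule with a convex potential cannot satisfy (b).

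**Step 2: the lowest reachable level.** In Steps 2–5, all laws are finitely supported. Write $p\oplus c$ for the translate of $p$ by $c$.

For $\alpha\in(0,1)$, say that $b$ *wins* the split $[a,b]_\alpha$ if
$$
\min_{[0,\alpha]}\Phi_{a,b}<\min_{[\alpha,1]}\Phi_{a,b}.
$$
In this case, (5) shows that $H_{a,b}(\alpha)\to1$ as $\gamma\to\infty$.

Let $\mathcal R_x$ be the smallest set of laws that contains $\delta_x$ and contains $[a,b]_\alpha$ whenever $b\in\mathcal R_x$ wins that split. For finite $S\subset\mathbb R$, let $\mathcal R_x(S)$ be the closure of $\mathcal R_x\cap\mathcal P(S)$. Write $p\rightsquigarrow x$ if $p\in\mathcal R_x(S)$ for some $S$, and define
$$
L(p):=\inf\{x:p\rightsquigarrow x\}\in[-\infty,\infty].
$$

We record four properties.

**(R1)** *If $p\rightsquigarrow x$, then for every $\varepsilon>0$ and all large $\gamma$, some smooth reward has unguided law within $\varepsilon$ of $p$ and satisfies $\mathbb E_{\pi_1^g}|r-x|\le\varepsilon$.*

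Take an element of $\mathcal R_x$ close to $p$. Extend its chain of winning splits to a tree by decomposing the losing children arbitrarily, and apply Proposition 1.

**(R2)** *We have $L(p\oplus c)=L(p)+c$ and $L(\delta_x)\le x$.*

By shift invariance, translating both $a$ and $b$ leaves $\Phi_{a,b}$ unchanged. So the relation $\rightsquigarrow$ commutes with translations.

**(R3)** *If $b\rightsquigarrow x$ and $b$ wins $[a,b]_\alpha$, then $[a,b]_\alpha\rightsquigarrow x$. If $b\rightsquigarrow x$ and $\Phi'_{a,b}>0$ on $[0,1]$, then $a\rightsquigarrow x$.*

Winning is an open condition on $b\in\mathcal P(S)$. Hence $\mathcal R_x(S)$ is closed under winning splits within $\mathcal P(S)$. Enlarging $S$ to contain the support of $a$ proves the first claim. Letting $\alpha\downarrow0$ proves the second.

**(R4)** *If $p\rightsquigarrow x$ and $\delta_x\rightsquigarrow x'$, then $p\rightsquigarrow x'$.*

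Choose one set $S$ for both relations. Every law in a chain with root in $\mathcal P(S)$ lies in $\mathcal P(S)$. The set $\mathcal R_{x'}(S)$ is closed, contains $\delta_x$, and is closed under winning splits. It therefore contains $\mathcal R_x(S)$.

Now suppose that $L(\delta_0)<0$. Translating and iterating with (R4) gives $\delta_D\rightsquigarrow x$ for some $x<0$, for every $D>0$. For $q=[\delta_x,\delta_0]_\beta$ we have
$$
\Phi'_{\delta_x,\delta_0}(\beta)=\int_x^0\kappa_q(u)\,du>0,
$$
because $\theta(q)>0$ forces $\kappa_q$ to be positive at $x$ or at $0$. By (R3) and (R4), $\delta_D\rightsquigarrow0$. Then (R1) gives alternative (b).

From now on, assume that $L(\delta_0)=0$, so that $L(\delta_x)=x$ for all $x$. We show that $L$ extends to a convex potential.

**Step 3: $L$ is finite and satisfies (7).** Fix $a,b$. Put
$$
q_\beta=[a,b]_\beta,\qquad f(\beta)=\frac{\langle w_{q_\beta},b-a\rangle}{\theta(q_\beta)}.
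$$
Fix $\varepsilon>0$. For $\beta=j/n$ with $0\le j<n$, compare $q_\beta$ with
$$
q'=q_{\beta+1/n}\oplus\frac{\varepsilon-f(\beta)}n.
$$
The map $(p,x)\mapsto\kappa_p(x)$ is uniformly continuous on $\mathcal P(I)\times I$ for every compact interval $I$. Thus, uniformly in $j$ and in $p$ on the segment from $q_\beta$ to $q'$,
$$
n\langle w_p,q'-q_\beta\rangle=\theta(q_\beta)f(\beta)+(\varepsilon-f(\beta))\theta(q_\beta)+o(1)=\varepsilon\theta(q_\beta)+o(1).
$$
This is positive for large $n$. By (R3) and (R2),
$$
L(q_\beta)\le L(q_{\beta+1/n})+\frac{\varepsilon-f(\beta)}n.
$$
Chain these inequalities, then let $n\to\infty$ and $\varepsilon\downarrow0$. We obtain $L(a)\le L(b)-\int_0^1f$. Exchanging $a$ and $b$ gives equality. Taking $a=\delta_0$ shows that $L$ is finite everywhere, and $L$ satisfies (7).

**Step 4: $L$ is quasi-convex.** Suppose that $\beta\mapsto L(q_\beta)$ has an interior maximum at $\beta_*$ that exceeds both endpoint values. By Step 3, its derivative has the sign of the nonzero polynomial $\Phi'_{a,b}$. So both $L(q_\beta)$ and $\Phi_{a,b}(\beta)$ increase strictly just to the left of $\beta_*$ and decrease strictly just to the right.

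Choose $\beta_1<\beta_*<\beta_2$ in these intervals, with $\beta_2$ so close to $\beta_*$ that $\Phi_{a,b}(\beta_1)<\Phi_{a,b}(\beta_2)$. Since
$$
\Phi_{q_{\beta_1},q_{\beta_2}}(\alpha)=\Phi_{a,b}\big(\beta_1+\alpha(\beta_2-\beta_1)\big)-\Phi_{a,b}(\beta_1),
$$
the law $q_{\beta_2}$ wins the split of $q_{\beta_*}$ into $q_{\beta_1}$ and $q_{\beta_2}$. Then (R3) gives $L(q_{\beta_*})\le L(q_{\beta_2})$, a contradiction.

**Step 5: $L$ is convex.** We add a rare atom at a distant point $s$. Small changes in its mass shift $L$ by any prescribed amount. Because $k$ is finite and $\kappa$ is bounded, the atom barely affects how the rule compares the remaining values.

Fix $a,b$ and define
$$
G_s(\beta,\alpha)=L(p),\qquad p=(1-\alpha)q_\beta+\alpha\delta_s.
$$
By (2), $\theta(p)$ is bounded below, uniformly in $s,\alpha,\beta$. Since $p$ is within $\alpha$ of $q_\beta$ in total variation,
$$
\|\kappa_p-\kappa_{q_\beta}\|_\infty\le k\bar\kappa\alpha,\qquad|\theta(p)-\theta(q_\beta)|\le k\bar\kappa\alpha.
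$$
By Step 3,
$$
\partial_\beta G_s=(1-\alpha)\frac{\langle w_p,b-a\rangle}{\theta(p)}=f(\beta)+O(\alpha).
$$
Integrating in $\beta$ gives
$$
G_s(\beta,\alpha)=G_s(0,\alpha)+L(q_\beta)-L(a)+O(\alpha),\tag{12}
$$
with a constant that does not depend on $s$ or $\beta$.

Next take $\beta=0$ and write $s^{-1}\partial_\alpha G_s(0,\alpha)=A_s(\alpha)/B_s(\alpha)$, where
$$
A_s=s^{-1}\langle w_p,\delta_s-a\rangle,\qquad B_s=\theta(p).
$$
These are polynomials in $\alpha$ of degree at most $k$, uniformly bounded on $[0,1]$ for $s\ge1$. Along a sequence $s\to\infty$, they converge uniformly to polynomials $A$ and $B>0$. Moreover,
$$
\int_0^1\frac AB=\lim_{s\to\infty}\frac{L(\delta_s)-L(a)}s=1.
$$
So $A$ is a nonzero polynomial. We can therefore choose an arbitrarily small $\alpha>0$ with $v:=A(\alpha)/B(\alpha)\ne0$.

Put $D=L(b)-L(a)$ and $\alpha_s(\beta)=\alpha-\beta D/(vs)$. Then
$$
G_s(0,\alpha_s(\beta))-G_s(0,\alpha)\to-\beta D.\tag{13}
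$$
Mix the two laws
$$
(1-\alpha)a+\alpha\delta_s\qquad\text{and}\qquad(1-\alpha_s(1))\,b+\alpha_s(1)\,\delta_s
$$
with weights $1-\beta$ and $\beta$. The result is $(1-\alpha_s(\beta))q_{\beta_s}+\alpha_s(\beta)\delta_s$, where
$$
\beta_s=\beta\,\frac{1-\alpha_s(1)}{1-\alpha_s(\beta)}\to\beta.
$$
By Step 4,
$$
G_s(\beta_s,\alpha_s(\beta))\le\max\{G_s(0,\alpha),\,G_s(1,\alpha_s(1))\}.
$$
Subtract $G_s(0,\alpha)$ and let $s\to\infty$. Equations (12) and (13) give
$$
L(q_\beta)-L(a)-\beta D\le O(\alpha).
$$
Letting $\alpha\downarrow0$ proves convexity.

**Step 6: conclusion.** Convexity and Step 3 give (6) for $L$ on finitely supported laws. For a compactly supported law $b$, define $U(b)$ by (7) with $a=\delta_0$ and $U(\delta_0)=0$. This function extends $L$ and is continuous on each $\mathcal P(I)$. By density it satisfies (6), so it is a convex potential. The sharpness statement in (a) follows from $U=L$ and (R1). ∎

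## E Proofs of Theorem 4 and Corollary 5

**Proof of Theorem 4.** Assume 3. Then $\kappa_p$ is the constant $\theta(p)$, which gives the stated formula for $g_t$. The mean is a convex potential, so Theorem 3(a) gives 2. Clearly 2 implies 1.

Assume 1. This excludes Theorem 3(b), so the rule has a convex potential $U$. Let $p$ be finitely supported. Sharpness in (a), together with 1, gives $U(p)\ge\int x\,p(dx)$. Convexity and $U(\delta_x)=x$ give the reverse inequality. Hence $U$ is the mean on finitely supported laws.

Differentiating $U$ at $p$ along the segment from $p$ to $\delta_x$ now gives
$$
w_p(x)-\langle w_p,p\rangle=\theta(p)\Big(x-\int u\,p(du)\Big).
$$
So $\kappa_p$ is constant. For fixed $x,x'$, the symmetric function $\kappa(x;\cdot)-\kappa(x';\cdot)$ therefore integrates to zero against $p^{\otimes(k-1)}$ for every finitely supported $p$. By polarization it vanishes identically. Thus $\kappa$ does not depend on its first argument, which is 3. ∎

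**Proof of Corollary 5.** Suppose that a bounded rule has a convex potential. Apply (7) with $a=\delta_0$ and $b=\delta_s$, and use (2). This gives
$$
s\le\frac{2^{k+1}\|\psi\|_\infty}{\kappa(0)}\qquad\text{for every }s,
$$
which is impossible. The REINFORCE rule is bounded by $k$, and the standardized rule by $\sqrt{k-1}$.

For the plug-in rule, $\theta(\delta_0)=\lambda$. For $k\ge2$ and $x\ne0$, strict concavity of the logarithm gives
$$
w_{\delta_0}(x)-w_{\delta_0}(0)=k\log\frac{e^{\lambda x}+k-1}k>\lambda x.
$$
This contradicts (6) with $p=\delta_0$ and $q=\delta_x$. So the plug-in rule satisfies (b).

For the soft-minimum rule, $\theta\equiv\lambda$. The function $w_p/\lambda$ is the functional derivative of
$$
U(p)=-\frac1\lambda\,\mathbb E\log\Big(\frac1k\sum_ie^{-\lambda X_i}\Big),\qquad X_i\sim p\text{ independent}.
$$
This functional satisfies $U(\delta_x)=x$. It is convex by the argument that gave the concavity of $\Lambda$ in Section C.1. It is therefore a convex potential. ∎
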